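# Learning Twig and Path Queries without Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of XML path and twig queries from positive examples. Staworko and Wieczorek proved that *anchored* path queries and anchored *path-subsumption-free* twig queries are learnable in polynomial time and data, and asked whether these restrictions can be lifted. We show that the full classes of Boolean and unary path queries are learnable, with characteristic samples of two examples. We then prove learnability of a single class of *lean* twig queries which, up to equivalence, contains all path queries, all anchored twig queries, and further queries of neither kind.

We also locate the limit of learnability. Twig queries with at most $\ell$ leaves and at most $k$ unanchored wildcards are learnable if and only if $\ell=1$, or $k=0$, or both $\ell$ and $k$ are finite. In the last case, the number of examples needed for queries of size $n$ is between $\Omega(n^{k(\ell-1)})$ and $O(n^{k\ell})$. The negative results use no complexity assumptions.

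## 1 Introduction

A user who cannot write an XPath expression can often point to the nodes it should return. Staworko and Wieczorek [11] formalized the task of recovering the query from such *positive examples*. Their learner runs in polynomial time and always returns a query consistent with the examples. In addition, every query must have a small *characteristic sample* that forces the learner to return it, whatever correct examples are added.

Their results rest on two restrictions. Queries must be *anchored*, which roughly means that no inner wildcard $\star$ touches a descendant edge. Twig queries must also be *path-subsumption-free*: in the Boolean case, no root-to-leaf path may imply another. They announced that the second restriction can be removed, and left the learnability of the full classes open.

**Example 1.** The query
$$\mathtt{library}/\!/\star[\mathtt{author}/\mathtt{marx}]/\mathtt{title}$$
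selects the titles of works by Marx, of any kind and at any depth. The path query $r/\!/a/\star/\!/b$ selects the $b$-nodes lying at least two levels below an $a$-node. Neither query is anchored. Both are covered by our results. □

Our main positive result is that *lean* twig queries are learnable (Theorem 5.2). Informally, a query is lean if no branch is redundant once its unanchored inner wildcards are erased. Up to equivalence, this class contains every class shown learnable in [11], all anchored twig queries, and all path queries. For path queries two examples suffice (Theorem 4.2), which answers the open question for paths.

We next classify the classes defined by a bound $\ell$ on the number of leaves and a bound $k$ on the number of unanchored, or *loose*, wildcards (Theorem 7.2).

| Learnable? | $k=0$ | $1\le k<\infty$ | $k=\infty$ |
|---|---|---|---|
| $\ell=1$ | yes | yes | yes |
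| $2\le\ell<\infty$ | yes | yes | no |
| $\ell=\infty$ | yes | no | no |

All positive results of [11], including the announced one, lie in the first column. The exponential lower bound of the later paper [12] is stated for unrestricted twig queries, the bottom right entry.

The characteristic samples of [11] are *match sets*: every query that accepts them contains the goal query. We prove that path queries require exponential match sets (Corollary 7.3), so this method cannot reach the full class. We use instead the weaker requirement that two inequivalent queries never accept each other's samples.

Section 2 fixes the notation, and Section 3 introduces the query classes and a generic learner. Sections 4 through 6 contain the positive results, and Section 7 the lower bounds. Section 8 discusses earlier work, and Section 9 concludes.

## 2 Basic notions

We use the model of [11], with an infinite set $\Sigma$ of labels.

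**Trees.** A *tree* is finite, rooted, unordered, and labeled with elements of $\Sigma$. A *decorated tree* also has one *selected* node other than the root. Sizes count nodes, while distances and heights count edges. Two nodes are *comparable* if one is at or above the other.

**Queries.** A *Boolean twig query* is a tree with labels in $\Sigma\cup\{\star\}$ whose edges are divided into *child edges* ($/$) and *descendant edges* ($/\!/$). A *unary twig query* also has one *selecting* node other than the root. We denote these classes by $\mathit{Twig}_0$ and $\mathit{Twig}_1$. Unary queries are evaluated on decorated trees. Unless stated otherwise, our arguments apply to both arities.

A *path query* is a twig query with one leaf. In [11] the selecting node of a path query must be its leaf, and Section 4 holds with or without this convention. A *child path* is a downward path made of child edges, possibly a single node.

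**Embeddings.** An *embedding* of a query $p$ in a tree or in another query is a map on nodes that preserves the root, the selecting node, and the labels from $\Sigma$. It must send child edges to child edges, and the ends of a descendant edge to a node and a proper descendant of it. It need not be injective. Embeddings compose, and their existence can be tested in polynomial time by dynamic programming.

The set of trees in which $p$ embeds is $\mathcal L(p)$. We write $q\subseteq p$ for $\mathcal L(q)\subseteq\mathcal L(p)$, and $q\equiv p$ for $\mathcal L(q)=\mathcal L(p)$.

**Learning framework.** A *sample* is a finite nonempty set of trees. Its size is the sum of their sizes.

**Definition 1** ([11]). A class $\mathcal Q$ is *learnable in polynomial time and data from positive examples*, or simply *learnable*, if some polynomial-time algorithm has the following properties.

1. **Soundness.** On a sample $S$ it returns a query $p\in\mathcal Q$ with $S\subseteq\mathcal L(p)$, if one exists.
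2. **Completeness.** Every $q\in\mathcal Q$ has a *characteristic sample* $CS_q\subseteq\mathcal L(q)$, of size polynomial in $|q|$, such that the output is equivalent to $q$ whenever $CS_q\subseteq S\subseteq\mathcal L(q)$.

All our classes contain the *universal query*, which is $\star$ in the Boolean case and $\star/\!/\star$ in the unary case. A *match set* of $q$ for $\mathcal Q$ is a set $T\subseteq\mathcal L(q)$ such that $T\subseteq\mathcal L(p)$ implies $q\subseteq p$ for every $p\in\mathcal Q$.

## 3 Query classes and their samples

### 3.1 Loose wildcards

The *anchors* of a query are its root, its selecting node, and its nodes labeled from $\Sigma$. A node is *pinned* if it lies on a child path that begins and ends in an anchor. Anchors are pinned. Any other pinned node is entered by a child edge from a pinned node.

A node is *loose* if it is neither pinned nor a leaf entered by a descendant edge. For $1\le\ell\le\infty$ and $0\le k\le\infty$, let $\mathit{Twig}_i(\ell,k)$ be the class of queries in $\mathit{Twig}_i$ with at most $\ell$ leaves and at most $k$ loose nodes.

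The classes shown learnable in [11] are contained in $\mathit{Twig}_i(\infty,0)$. Their queries are assembled from paths whose inner wildcards touch only child edges of the path, and whose non-selecting wildcard leaves are entered by descendant edges. From an inner wildcard one can therefore walk up, and also down, along child edges to an anchor. (In a filter, the upward walk may continue along the selecting path.)

A query is *normal* if each of its child edges lies on a child path ending in an anchor.

**Lemma 3.1.** *Every query can be made normal by turning some child edges into descendant edges. This preserves its language and its pinned nodes, and creates no loose node.*

*Proof.* Take a lowest child edge $(u,v)$ that violates normality. Then $v$ is not an anchor, and all edges leaving $v$ are descendant edges. Turn $(u,v)$ into a descendant edge. In any embedding of the new query in a tree, $v$ can be moved up until it reaches a child of the image of $u$, so the language is unchanged. The child paths ending in anchors are unchanged too. Repeat until the query is normal. □

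### 3.2 Lean twig queries

The *skeleton* $\mathit{sk}(q)$ is the query formed by the pinned nodes and the leaves of $q$. Child edges between pinned nodes are kept. Every other non-root node of the skeleton is attached by a descendant edge to its lowest pinned proper ancestor. If $q$ has no loose nodes, then $\mathit{sk}(q)=q$.

**Definition 2.** A query $q$ is *lean* if the identity is the only embedding of $\mathit{sk}(q)$ in itself.

The first query of Example 1 has the skeleton $\mathtt{library}[./\!/\mathtt{author}/\mathtt{marx}]/\!/\mathtt{title}$ and is lean. Normalization does not change the skeleton, so it preserves leanness.

**Lemma 3.2.**

1. *Leanness is decidable in polynomial time.*
2. *Every path query is lean. So is every query in which each leaf has a label from $\Sigma$ that occurs nowhere else in the query.*
3. *Every query without loose nodes is equivalent to a lean query of no greater size.*

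*Proof.* Let $f$ be a non-identical embedding of a query in itself, and let $w$ be a highest node that $f$ moves. Let $f_w$ agree with $f$ on the subtree of $w$ and be the identity elsewhere. Then $f_w$ is an embedding. Its image misses $w$, because $f(w)\neq w$ lies strictly below the parent of $w$.

(1) By this observation, it suffices to test whether the subtree of some skeleton node $w$ embeds at another skeleton node, in a way that respects the edge entering $w$. This takes polynomially many embedding tests.

(2) A self-embedding that fixes a node maps the chain of its ancestors strictly monotonically into itself, and so fixes all of them. In both kinds of queries, every self-embedding of the skeleton fixes all leaves.

(3) Here $q=\mathit{sk}(q)$. If $q$ is not lean, take a positive power $g$ of $f_w$ that is idempotent. The image of $g$ is its set of fixed points, which is closed under ancestors. It thus induces a smaller query $q'$. The queries $q$ and $q'$ embed in each other, so $q\equiv q'$. Since $g$ sends child paths between anchors to such paths in $q'$, a node of $q'$ that is pinned in $q$ is pinned in $q'$. Hence $q'$ has no loose nodes, and we conclude by induction. □

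### 3.3 Stretchings as examples

Let $n=|q|$, and choose three distinct labels $a_0,a_1,a_2$ not used in $q$. Let $d$ assign a natural number to each descendant edge of $q$. The *stretching* $t(q,d)$ is the tree obtained by relabeling the wildcards with $a_1$ and inserting into each descendant edge $e$ a chain of $d(e)$ *new* nodes labeled $a_2$. We identify the remaining nodes with those of $q$. The edge $e$ is *short* if $d(e)=0$ and *long* if $d(e)=n$.

Let $t_\infty(q)$ be the stretching in which all descendant edges are long. Let $t_0(q)$ be the one in which all are short, with $a_0$ used in place of $a_1$. All these trees belong to $\mathcal L(q)$. A query $p$ is *admissible for* $q$ if $t_0(q),t_\infty(q)\in\mathcal L(p)$. These two trees and the next argument come essentially from [11].

**Lemma 3.3.** *If $p$ is admissible for $q$, then $p$ has height less than $n$, and all its labels from $\Sigma$ occur in $q$. Every embedding of $p$ in $t_0(q)$ or in a stretching of $q$ sends anchors to anchors, and sends no pinned node to a new node of a long edge.*

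*Proof.* The height of $t_0(q)$ is less than $n$, and the labels common to $t_0(q)$ and $t_\infty(q)$ are those of $q$. It follows that anchors go to anchors. A child path between anchors goes to a path of fewer than $n$ edges between nodes of $q$, and such a path cannot traverse a long edge. □

### 3.4 A generic learner

For a tree $t$ and distinct labels $a,a'$, let $\mathit{contract}(t,a,a')$ be the query obtained by replacing $a$ with $\star$ and each maximal chain of $a'$-nodes with a descendant edge. It is defined when every $a'$-node has exactly one child and is neither the root nor selected. Thus $\mathit{contract}(t_\infty(q),a_1,a_2)=q$.

The following algorithm depends on a class $\mathcal Q$ and an assignment $q\mapsto CS_q$.

**algorithm** $\mathsf{learner}(S)$

1. Compute the queries $\mathit{contract}(t,a,a')$ for all $t\in S$, where $a,a'$ range over the labels of $t$ and two labels absent from $t$.
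2. Let $H$ consist of those results $p$ that are normal, belong to $\mathcal Q$, and satisfy $S\subseteq\mathcal L(p)$.
3. If some $p\in H$ satisfies $CS_p\subseteq\mathcal L(p')$ for all $p'\in H$, return it.
4. Otherwise return the universal query.

**Lemma 3.4.** *Let $\mathcal Q$ be decidable in polynomial time, contain the universal query, and be closed under normalization. Suppose that for each normal $q\in\mathcal Q$ one can compute in polynomial time a set $CS_q$ consisting of $t_0(q)$, $t_\infty(q)$, and possibly further stretchings of $q$. Suppose also that for all normal $p,q\in\mathcal Q$,*
$$CS_q\subseteq\mathcal L(p)\ \text{ and }\ CS_p\subseteq\mathcal L(q)\quad\Longrightarrow\quad p\equiv q.\tag{NC}$$
*Then $\mathcal Q$ is learnable, with the sets $CS_q$ as characteristic samples.*

*Proof.* If $CS_p\subseteq\mathcal L(p')$ holds for one choice of $a_0,a_1,a_2$, then $p'$ uses only labels of $p$, so it holds for every choice. Line 3 can therefore use three auxiliary symbols. The algorithm is polynomial and sound.

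For completeness we may assume that the goal query $q$ is normal. Let $CS_q\subseteq S\subseteq\mathcal L(q)$. Then $q\in H$, because $t_\infty(q)\in S$. It passes the test in line 3, because $CS_q\subseteq S\subseteq\mathcal L(p')$ for all $p'\in H$. Any $p$ that passes this test satisfies both $CS_p\subseteq\mathcal L(q)$ and $CS_q\subseteq S\subseteq\mathcal L(p)$. Hence $p\equiv q$. □

## 4 Learning path queries

For a normal path query we take $CS_q=\{t_0(q),t_\infty(q)\}$.

**Example 2.** The query $r/\!/a/\star/\!/b$ normalizes to $r/\!/a/\!/\star/\!/b$. Written as words, its two examples are $r\,a\,a_0\,b$ and $r\,a_2^4\,a\,a_2^4\,a_1\,a_2^4\,b$. □

**Lemma 4.1.** *These samples satisfy* (NC) *on path queries.*

*Proof.* Suppose that $p$ and $q$ accept each other's samples. Embeddings of paths are injective and preserve order. By Lemma 3.3, the two queries have equally many anchors, and all embeddings under consideration send the $j$-th anchor to the $j$-th anchor. Corresponding anchors thus have the same label, and the selecting nodes correspond.

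The embeddings in $t_0(q)$ and $t_0(p)$ show that consecutive anchors are equally far apart in the two queries, and that equally many nodes follow the last anchor. So $p$ and $q$ differ at most in their edge types. By normality, all edges after the last anchor are descendant edges.

Consider the $h$ edges between two consecutive anchors. They require distance exactly $h$ if they are all child edges, and distance at least $h$ otherwise. If they are all child edges in $p$, the embedding in $t_\infty(q)$ shows that they are all child edges in $q$. The converse is symmetric, so $p\equiv q$. □

Lemma 3.4 now gives the following.

**Theorem 4.2.** *The full classes of Boolean and unary path queries are learnable in polynomial time and data from positive examples. A query of size $n$ has a characteristic sample consisting of two paths of total size $O(n^2)$.*

## 5 Learning lean twig queries

In a twig query, shortening all edges at once may allow one branch to be matched inside another. We therefore shorten one part of the query at a time.

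The *region* of a pinned node $y$ is the set of edges $(u,v)$ such that $y$ is the lowest pinned node at or above $u$. Let $t_y(q)$ be the stretching in which the descendant edges of this region are short and all other descendant edges are long. We take
$$CS_q=\{t_0(q),t_\infty(q)\}\cup\{t_y(q)\mid y\text{ is pinned}\}.$$

**Lemma 5.1.** *These samples satisfy* (NC) *on lean twig queries.*

*Proof.* Let $p$ and $q$ be normal lean queries that accept each other's samples. We compare their skeletons, then their shapes, and finally their edge types.

*Skeletons.* Take an embedding $\lambda$ of $p$ in $t_\infty(q)$. By Lemma 3.3, it sends child paths between anchors of $p$ to child paths between anchors of $q$. Map each pinned node by $\lambda$, and each unpinned leaf $v$ to any leaf at or below $\lambda(v)$. This is an embedding of $\mathit{sk}(p)$ in $\mathit{sk}(q)$ that sends pinned nodes to pinned nodes.

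There is such an embedding in the other direction as well. By leanness, both compositions are identities. We may thus identify the two skeletons with one query $K$, so that $p$ and $q$ have the same anchors and the same pinned nodes. Leanness also shows that every embedding of $p$ in $t_\infty(q)$ fixes all pinned nodes.

For the next two claims, fix a pinned node $y$ and an embedding $\lambda$ of $p$ in $t_y(q)$. All new nodes of this tree lie on long edges, so $\lambda$ sends pinned nodes to nodes of $q$.

**Claim 1.** *Let $w$ be a pinned node whose parent in $K$ is fixed by $\lambda$. Suppose that no child edge of $K$ with its lower end at or below $w$ is sent onto a short edge. Then $\lambda(w)=w$.*

Define $f$ as the identity on $K$ outside the subtree of $w$. Inside this subtree let $f$ follow $\lambda$, moving the images of unpinned leaves down to leaves as above. By assumption, $f$ sends child edges of $K$ to child edges of $q$. It sends anchors to anchors, and hence pinned nodes to pinned nodes. It also preserves the root, the selecting node, the labels from $\Sigma$, and proper descendants. So $f$ embeds $K$ in itself and must be the identity.

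**Claim 2.** $\lambda(y)=y$.

We go down the path of $K$ from the root to $y$. Let $(w',w)$ be an edge of this path with $\lambda(w')=w'$. All short edges lie within the subtree of $w$. If $\lambda(w)$ were incomparable with $w$, Claim 1 would apply and give $\lambda(w)=w$, a contradiction. So the two nodes are comparable.

If $(w',w)$ is a child edge, then $w$ and $\lambda(w)$ are both children of $w'$, and they coincide. Otherwise $w$ is an anchor, and $\lambda(w)$ is an anchor strictly below $w'$. There is no anchor strictly between $w'$ and $w$. Nor can $\lambda(w)$ lie strictly below $w$, since a longest descending chain of anchors starting at $w$ would go to an equally long chain starting below $w$. This proves Claim 2.

*Shapes.* Let $z$ be a child of $y$ in $K$. We show that the distance from $y$ to $z$ in $p$ is at most their distance in $q$. The path between them in $q$ lies in the region of $y$, so $t_y(q)$ inserts no node into it. There are three cases.

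- If $(y,z)$ is a child edge of $K$, both distances are $1$.
- If $(y,z)$ is a descendant edge and $z$ is pinned, then $z$ is an anchor. Thus $\lambda(z)$ is an anchor strictly below $y$, and its subtree contains no short edge. Claim 1 gives $\lambda(z)=z$, and the inequality follows.
- If $z$ is an unpinned leaf, it is the only child of $y$ in $K$, since otherwise a self-embedding could move it to a sibling. In both queries the subtree of $y$ is then a single path ending in $z$. The inequality follows from $\lambda(y)=y$.

By symmetry the distances are equal. In the last two cases, $\lambda$ therefore maps the path from $y$ to $z$ in $p$ onto the corresponding path in $q$, position by position. An embedding of $q$ in $t_y(p)$ does the same in the opposite direction. The two maps are thus mutually inverse isomorphisms between the unions of these paths.

Every node outside the skeleton lies in such a union for exactly one $y$. Combining the isomorphisms, we may regard $p$ and $q$ as the same labeled tree, differing at most in edge types.

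*Edge types.* Cut this tree into *segments* at the pinned nodes and at the nodes with at least two children. The inner nodes of a segment are unpinned wildcards with one child. Call a segment *rigid* if it consists of child edges. A segment with $h$ edges requires its ends to be at distance exactly $h$ if it is rigid, and at least $h$ otherwise. By symmetry, it remains to show that a segment rigid in $p$ is rigid in $q$.

Let $u$ be the top of such a segment. As $p$ is normal, the segment extends to a child path of $p$ from $u$ to an anchor $z$, say with $j$ edges. Take an embedding $\mu$ of $p$ in $t_\infty(q)$, and recall that it fixes the pinned nodes.

We claim that $\mu(u)$ is at or above $u$. This is clear if $u$ is pinned. Otherwise $u$ has two distinct children. The subtree of each contains a pinned node, for otherwise it would contain an unpinned leaf with a sibling in $K$. The node $\mu(u)$ is a common ancestor of these two pinned nodes, so it is at or above $u$.

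The distance from $\mu(u)$ to $z$ in $t_\infty(q)$ is exactly $j$. Hence no new node lies between $u$ and $z$, and the segment is rigid in $q$. □

The first step of this proof also shows that lean queries are more expressive than anchored ones. If $q$ is equivalent to a query $p$ without loose nodes, then $p=\mathit{sk}(p)$ embeds in $\mathit{sk}(q)$, and so $\mathit{sk}(q)\subseteq q$. This containment fails for both queries of Example 1.

By Lemmas 3.2, 3.4 and 5.1 we obtain the following.

**Theorem 5.2.** *Boolean and unary lean twig queries are learnable in polynomial time and data from positive examples. A query of size $n$ has a characteristic sample of at most $n+2$ trees, each of size at most $n^2$.*

## 6 Learning twig queries with few loose wildcards

We now drop leanness and construct small match sets. The key fact is that a counterexample to containment needs few descendant edges that are not long.

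**Lemma 6.1.** *Let $p$ be a normal query with at most $k$ loose nodes. Suppose that $p$ is admissible for $q$ and $q\not\subseteq p$. Then there is a stretching $t(q,d)\notin\mathcal L(p)$ such that*

1. *every descendant edge $e$ that is not long has $d(e)<k$;*
2. *every root-to-leaf path of $q$ has at most k descendant edges that are not long.*

*Proof.* Some stretching lies outside $\mathcal L(p)$. Indeed, embed $q$ in a tree $s\notin\mathcal L(p)$, and let $d(e)+1$ be the distance between the images of the ends of $e$. The embedding extends to an edge-preserving map from $t(q,d)$ to $s$. Since $p$ uses only labels of $q$, an embedding of $p$ in $t(q,d)$ would yield one in $s$.

Choose a stretching $t=t(q,d)\notin\mathcal L(p)$ with as many long edges as possible. Fix a descendant edge $e=(x,y)$ that is not long, and let $t'$ be obtained by making it long. Then $p$ embeds in $t'$. List the nodes of $p$ with parents before children, and choose an embedding $\lambda$ in $t'$ whose sequence of image depths is lexicographically greatest.

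Let $I$ be the set of nodes that $\lambda$ sends to new nodes of $e$. For $v\in I$, let $o(v)\ge1$ be the distance from $\lambda(v)$ to $y$. By Lemma 3.3, no node of $I$ is pinned. We make two observations.

(a) *If $(u,v)$ is a child edge and $v\in I$, then $u\in I$.* Otherwise $\lambda(u)=x$. By normality, a child path leads from $u$ through $v$ to an anchor, whose image is at or below $y$. This path has more than $|q|$ edges, contrary to Lemma 3.3.

(b) *Every $v\in I$ has a child that is sent to the only child of $\lambda(v)$.* This is clear if a child edge leaves $v$. Otherwise, by normality, all edges incident to $v$ are descendant edges. If (b) failed, we could move $v$ one step down, contrary to the choice of $\lambda$.

By (b), $I$ contains no leaves, so all its nodes are loose. Moreover, each $v\in I$ starts a chain of nodes of $I$ on which $o$ takes the values $o(v),\dots,1$. Hence $o(v)\le k$.

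Suppose that $o(v)\le d(e)$ for all $v\in I$. Send each $v\in I$ to the ancestor of $y$ at distance $o(v)$ in $t$, and keep $\lambda$ elsewhere. By (a), this embeds $p$ in $t$, which is impossible. So $I\ne\emptyset$ and $d(e)<k$. This proves (1).

For (2), call the connected components of $p$ under child edges *blocks*. Let $k_B$ be the number of loose nodes in a block $B$. Choose $w\in I$ with $o(w)=1$, and *charge* $e$ to the block $B$ of $w$. Let $v$ be the top node of $B$. By (a), the path from $v$ to $w$ lies in $I$. Hence $j=o(v)$ is at most $k_B$. Also, $v$ is not the root, so it is entered by a descendant edge.

Let $M_B$ be the set of nodes of $t$ at which the subquery rooted at $v$ embeds, respecting the selecting node if the subquery contains it. This set does not depend on $e$. It has two properties.

- No node at or below $y$ belongs to $M_B$. Otherwise we could move the subquery there in $t'$, obtaining a lexicographically greater embedding.
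- If $y$ has an ancestor at distance $j$ in $t$, this ancestor belongs to $M_B$. Indeed, each node $u$ of the subquery is either sent into the subtree of $y$, or is a non-anchor in $I$ with $o(u)\le j$. Keep the former in place, and send the latter to the ancestor of $y$ at distance $o(u)$.

Now fix a root-to-leaf path of $t$. Its nodes whose subtrees avoid $M_B$ form a final part of the path. By the two properties, the lower end of any edge on this path that is charged to $B$ is among the first $k_B$ nodes of that part. So at most $k_B$ edges on the path are charged to $B$. Summing over the blocks gives (2). □

For $q\in\mathit{Twig}_i(\ell,k)$, let $CS_q$ consist of $t_0(q)$ and all stretchings that satisfy conditions (1) and (2). These include $t_\infty(q)$. By Lemmas 3.1 and 6.1, $CS_q$ is a match set of $q$ for $\mathit{Twig}_i(\infty,k)$. In particular, (NC) holds.

If $k=0$, the only such stretching is $t_\infty(q)$, whatever $\ell$ is. For finite $k$ and $\ell$, each is specified by at most $k\ell$ pairs consisting of an edge and a number below $k$. There are thus at most $(k|q|+1)^{k\ell}$ of them, and they can be listed in polynomial time. Lemma 3.4 gives the following.

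**Theorem 6.2.** *For $i\in\{0,1\}$ and fixed finite $\ell$ and $k$, the class $\mathit{Twig}_i(\ell,k)$ is learnable with characteristic samples of $O(n^{k\ell})$ examples. The class $\mathit{Twig}_i(\infty,0)$ is learnable with two examples. In both cases the samples are match sets.*

## 7 Impact of loose wildcards

We construct a query with many proper specializations, such that each positive example rules out at most one of them.

Fix integers $b,k,m\ge1$, and put $D=(b+1)m$ and $N=k(6D+2)$. We use the labels $\mathtt r,\mathtt u,\mathtt x,\mathtt y,\#,\mathtt c_1,\dots,\mathtt c_b$. In this section, juxtaposition and powers denote concatenation by *descendant* edges. Only child edges are written out.

For $1\le j\le b$, define the *cell*
$$W_j=(\mathtt x/\mathtt y)\ \mathtt c_j\ \mathtt u\ \mathtt c_1\cdots\mathtt c_{j-1}\,\mathtt c_{j+1}\cdots\mathtt c_b\ \mathtt x\ \mathtt y\ \#.$$
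Its *switch* is the descendant edge from the second $\mathtt x$ to the second $\mathtt y$. The goal query $q$ has the root $\mathtt r$ and the $b$ branches $W_1^N,\dots,W_b^N$, attached by descendant edges. In the unary case, the leaf of the first branch is selecting. This query has no wildcards, and
$$|q|=1+b(b+6)N\le100\,kb^3m.$$

The specializations are built from the *tokens*
$$C_h=\mathtt u\ \mathtt c_h\ \#,\qquad A=\mathtt u\ (\mathtt x/\mathtt y)\ \#,\qquad B=\mathtt u\ \mathtt x\ {\star}\ \mathtt y\ \#.$$
For $v\in\{0,\dots,m\}^b$, let
$$R(v)=C_1^{2v_1}\cdots C_b^{2v_b}\ \ A^D\,B\,A^D\ \ C_1^{2(m-v_1)}\cdots C_b^{2(m-v_b)}.$$
For a sequence $V=(v^1,\dots,v^k)$ of such vectors, let
$$p_V=\mathtt r\ R(v^1)\cdots R(v^k)\ \#.$$
This Boolean path query has exactly $k$ loose nodes. There are $(m+1)^{kb}$ choices of $V$. When we evaluate $p_V$ on a decorated tree, we ignore the selected node.

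**Lemma 7.1.** *Each $p_V$ fails on some tree of $\mathcal L(q)$. On each tree of $\mathcal L(q)$, at most one $p_V$ fails.*

*Proof.* In branch $j$, let the tokens $A$, $B$ and $C_j$ have *cost* $2$, and let $C_h$ have cost $1$ for $h\ne j$. Then $R(v)$ costs
$$2m(b+1)+2(2D+1)=6D+2$$
in every branch, and the tokens of $p_V$ cost $N$ in total. Allot the $N$ cells of each branch to the tokens in order, giving each token as many cells as it costs. An occurrence of $A$ or $B$ *tests* the switch of its first cell.

Let $\mu$ embed $q$ in a tree $t$. A switch is *closed* if $\mu$ sends it to a single edge, and *open* otherwise. We say that $\mu$ *obeys* $V$ if, in every branch, all switches tested by $A$ are open and all switches tested by $B$ are closed.

**Claim 3.** *If $\mu$ does not obey $V$, then $p_V$ embeds in $t$.*

Consider the image of branch $j$. A token of cost $1$ fits in any cell. A token of cost $2$ fits in any two consecutive cells, starting at the $\mathtt u$ of the first and ending at the $\#$ of the second. Indeed, $C_j$ and $A$ use the $\mathtt c_j$ and the $\mathtt x/\mathtt y$ at the front of the second cell. The token $B$ places its $\mathtt x$ and $\star$ on the ends of the first switch, and its $\mathtt y$ at the front of the second cell.

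If $\mu$ does not obey $V$, then in some branch an $A$ tests a closed switch or a $B$ tests an open one. That token fits in its first cell alone. Place the earlier tokens in their allotted cells, and shift every later token up by one cell. The last cell remains free for the final $\#$. This proves Claim 3.

**Claim 4.** *An embedding obeys at most one $V$.*

Let $\sigma_j(v)=v_j+\sum_h v_h$, so that $0\le\sigma_j(v)\le D$. These $b$ numbers determine $v$, because their sum is $(b+1)\sum_h v_h$. In branch $j$, the part $A^DBA^D$ of $R(v^s)$ tests the cells numbered
$$(s-1)(6D+2)+1+2\bigl(\sigma_j(v^s)+g\bigr),\qquad 0\le g\le 2D,$$
where $B$ corresponds to $g=D$.

If $V\ne\bar V$, then $0<|\sigma_j(v^s)-\sigma_j(\bar v^s)|\le D$ for some $s$ and $j$. The switch of branch $j$ tested by the $s$-th $B$ of $p_V$ is then tested by an $A$ of $p_{\bar V}$. It cannot be both closed and open. This proves Claim 4.

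The two claims give the second statement of the lemma. For the first, stretch $q$ by inserting one node into each switch tested by an $A$ of $p_V$, and no other nodes. In this tree, no token of cost $2$ fits between the $\mathtt u$ and the $\#$ of its first allotted cell.

An embedding of $p_V$ would run within a single branch. By induction, each token ends at or below the $\#$ of its last allotted cell. Indeed, the induction hypothesis prevents it from starting above its first allotted cell, and a token of cost $2$ cannot both start and end in that cell. The last token thus ends at the leaf, and the final $\#$ has no image. □

Let $q_V$ be obtained by gluing $q$ and $p_V$ at their roots. It has $b+1$ leaves and $k$ loose nodes. By Lemma 7.1, it is properly contained in $q$.

Consider any complete learner for a class containing $q$ and all the $q_V$, with no bound on its running time. If $CS_q\subseteq\mathcal L(q_V)$, then its output on $CS_q\cup CS_{q_V}$ would be equivalent to both $q$ and $q_V$. So for every $V$, the sample $CS_q$ contains a tree on which $p_V$ fails. By Lemma 7.1 these trees are distinct. Therefore
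$$CS_q\text{ contains at least }(m+1)^{kb}\text{ examples.}\tag{$*$}$$

**Theorem 7.2.** *Let $i\in\{0,1\}$. The class $\mathit{Twig}_i(\ell,k)$ is learnable in polynomial time and data from positive examples if and only if $\ell=1$, or $k=0$, or both $\ell$ and $k$ are finite. Moreover, for every complete learner, the worst-case number of examples needed for goal queries of size at most $n$ is*

1. $\Omega(n^{k(\ell-1)})$ *for fixed finite $\ell\ge2$ and $k\ge1$;*
2. $2^{\Omega(n)}$ *for $\mathit{Twig}_i(2,\infty)$;*
3. $2^{\Omega(n^{1/3})}$ *for $\mathit{Twig}_i(\infty,1)$.*

*Proof.* The learnable cases are Theorems 4.2 and 6.2. For the lower bounds, use $(*)$ and $|q|\le100\,kb^3m$. In (1), take $b=\ell-1$ and let $m$ grow. In (2), take $b=m=1$ and let $k$ grow. In (3), take $k=m=1$ and let $b$ grow. The bound $(*)$ also holds for every larger class, and each remaining class contains $\mathit{Twig}_i(2,\infty)$ or $\mathit{Twig}_i(\infty,1)$. □

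The root-to-leaf paths of $q_V$ are pairwise incomparable under containment. The branches of $q$ have equal lengths, no wildcards, and different label sequences. None of them implies $p_V$, by Lemma 7.1, and $p_V$ implies none of them, as it has fewer than $N$ occurrences of $\#$. Consequently, the twig theorem of [11] fails if one loose wildcard per query is allowed, even when path-subsumption-freeness is retained.

The construction also determines the size of match sets. It is noted in [11] that the only known match sets for path queries are exponential. This is unavoidable.

**Corollary 7.3.** *For fixed finite $k,\ell\ge1$, the smallest match sets for $\mathit{Twig}_0(\ell,k)$ have $\Theta(n^{k\ell})$ elements in the worst case. Match sets for Boolean path queries require $2^{\Omega(n)}$ elements in the worst case.*

*Proof.* The upper bound is Theorem 6.2. For $b=\ell$, the class contains $q$ and every $p_V$. A match set of $q$ must contain a counterexample to each $p_V$, so by Lemma 7.1 it has at least $(m+1)^{k\ell}$ elements. Let $m$ grow for the first statement. For the second, take $b=m=1$ and let $k$ grow. □

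## 8 Related Work

The closest work is that of Staworko and Wieczorek. From [11] we take the framework, the idea of anchoring, and the two basic examples. That paper announces learnability without path-subsumption-freeness, so we do not claim the case $k=0$ as new.

In [12] they study *characterization* by positive and negative examples. They show that anchored twig queries have polynomial characterizing sets, while unrestricted twig queries need exponential ones. The scheme of exhibiting many competing queries, of which each example excludes only one, is theirs, and we claim no novelty for the failure on unrestricted twig queries. Section 7 adds a construction that needs only two leaves or only one wildcard, and that gives bounds for every $k$ and $\ell$.

Stretchings are the canonical models of Miklau and Suciu [8], who also introduced match sets. The use of $\mathtt x/\mathtt y$ and $\mathtt x/\!/\star/\!/\mathtt y$ to read a bit from a descendant edge goes back to their coNP-hardness proofs for containment, which cover bounded numbers of wildcards or of branches.

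Condition (NC) is the *non-clashing* condition studied by Kirkpatrick, Simon and Zilles [7]. It captures the collusion-free teaching of Goldman and Mathias [5], and it also underlies the characteristic sets of de la Higuera [6]. Mousawi and Zilles [9] study its positive version for relational pattern languages. The argument leading to $(*)$ is Angluin's tell-tale argument [1].

Fortin et al. [4] characterize temporal path queries, which are close relatives of our path queries, by polynomially many positive and negative examples. Their positive examples with one short gap resemble our trees $t_y(q)$. Ryzhikov, Wolter and Zakharyaschev [10] study containment and extremal fitting queries for such temporal queries. Cohen and Weiss [3] study the complexity of finding tree patterns that fit example graphs, and ten Cate and Dalmau [2] study learning conjunctive queries with membership queries. These settings differ from identification by positive examples alone.

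## 9 Conclusions and future work

Anchoring is unnecessary for learning path queries, and for twig queries it can be replaced by leanness. Without leanness, one loose wildcard rules out learning when the number of leaves is unbounded. Two leaves rule it out when the number of loose wildcards is unbounded. Bounding both restores learnability.

For fixed $\ell\ge2$ and $k\ge1$, our bounds on characteristic samples differ by a factor of $n^k$. The case $\ell=1$ suggests that the lower bound is the right one, but we have not proved this. Also, unlike the path learners of [11], our learner need not return a minimal consistent query before it has seen a characteristic sample. Line 4 may call any sound polynomial-time algorithm for the class, and it would be useful to know how specific its output can be made for lean queries.
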